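# A Short Proof of Consistency for Adaptive Multicast Topology Inference

Claude

*Autonomous unpublished manuscript*

***Abstract*—** Duffield, Horowitz and Lo Presti showed that their joint loss/utilization algorithm identifies a canonical binary multicast tree almost surely, given enough independent probes and independent links. We give a simpler, self-contained proof. It consists of one comparison of conditional probabilities, the strong law of large numbers, and a short induction up the tree. It needs neither a formula for shared path probabilities nor an invariant on the state of the algorithm. Separately, for canonical trees of any degree in the same model, we bound the probability that a given link is missed.

**Keywords.** End-to-End Measurements, Multicast Tree, Topology Inference, Consistency.

## I. INTRODUCTION

**Background and Motivation.** Receivers that share links of a multicast tree see correlated losses and delays. Ratnasamy and McCanne [7] proposed to recover the tree from these correlations by repeatedly grouping receivers, and the loss-based method was proved correct in [4]. The Joint Binary Tree Classification Algorithm (JBT) of Duffield, Horowitz and Lo Presti [3] decides at each step whether to group by loss or by utilization. Their main theorem [3, Theorem 3] states that JBT is consistent for canonical binary trees with independent links and probes.

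The proof in [3] has three parts besides the law of large numbers. The grouping statistic of two nodes is identified with the transmission probability to their common ancestor. A case analysis then characterizes the sibling pairs in a *stratum*, a set of nodes whose receiver sets partition the receivers. Finally, the state of the algorithm is shown to remain a stratum.

The shortest argument of this kind that we know is that of Ni and Tatikonda [6, Lemma 1], for the related rooted neighbor-joining algorithm. It has the same three parts: scores estimate the depths of common ancestors, the best pair are siblings, and the ordering of scores survives each merger.

**Contribution.** We prove the theorem of [3] at full strength without these three parts. The earlier proofs show that every pair the algorithm selects is correct, so they must describe its whole state at every step. We instead fix two true siblings and ask what could keep them apart. Only a merger with an outsider could do so, and one inequality excludes this: a group of receivers is more likely to have received a probe if part of its sibling group did than if an outsider did. The inequality holds for arbitrary sets of outsiders, so we need to know nothing about what the algorithm has done elsewhere in the tree.

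The model, the statistic and the algorithm are those of [3], [4]. The principle that a well separated cluster is assembled before it is joined to anything else comes from hierarchical clustering; see Balcan, Blum and Vempala [1] and Dreveton et al. [2]. Those works treat linkage scores built from similarities between individual points, whereas the multicast statistic depends on the joint outcomes of whole groups. What we add is the direct comparison for this statistic, and the proof that results from it.

**Structure of the Paper.** Section II fixes the model. Section III states the algorithm and contains the entire consistency proof. Section IV gives two supplements, on single links and on general trees, whose proofs are in the Appendix. Section V concludes.

## II. MODEL & INFERENCE

**Tree Model.** Let $\mathcal T$ be a finite tree whose root $0$, the source, has one child. Its leaves form the set $R$ of receivers. The remaining nodes are *branch nodes* and have at least two children each; $\mathcal T$ is *binary* if each has exactly two. Link $k$ joins node $k\neq0$ to its parent $f(k)$. We write $R(k)$ for the set of receivers at or below $k$. The sets $R(k)$, $k\ne0$, are distinct and determine $\mathcal T$, so we identify $k$ with $R(k)$.

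**Delay and Loss Model.** A probe meets a queueing delay $Z_k\in[0,\infty]$ on link $k$, where $\infty$ denotes loss. The $Z_k$ are independent, and successive probes are independent and identically distributed.

There are two performance measures. For loss ($x=l$), call link $k$ *open* if $Z_k<\infty$. For utilization ($x=u$), call it open if $Z_k=0$. Let $\alpha_x(k)$ be the probability that link $k$ is open. As in [3], the tree is *canonical*:
$$0<\alpha_u(k)\le\alpha_l(k)<1\qquad\text{for every link }k.$$
We drop the subscript $x$ from statements that hold for both measures.

**The Grouping Statistic.** For nonempty $I\subseteq R$, let $E(I)$ be the event that an open path joins the source to some receiver in $I$. Thus $E_l(I)$ says that some member of $I$ received the probe, and $E_u(I)$ that some member received it with no queueing delay. As in the analysis of [3], the data record which of these events occurred for each probe. For disjoint nonempty $I,J\subseteq R$, put
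$$A(I,J)=\frac{\mathsf P[E(I)]\,\mathsf P[E(J)]}{\mathsf P[E(I)\cap E(J)]}=\frac{\mathsf P[E(I)]}{\mathsf P[E(I)\mid E(J)]}.\tag{1}$$
All these probabilities are positive, since all links are simultaneously open with positive probability.

Let $\mathsf P_n$ denote frequency among the first $n$ probes. Replacing $\mathsf P$ by $\mathsf P_n$ in the first quotient gives the statistic $A^{(n)}(I,J)$ of [3]. We set it to $+\infty$ when the denominator vanishes; Theorem 1 does not depend on this convention.

## III. CONSISTENCY OF THE JOINT ALGORITHM

**The Algorithm.** JBT maintains a partition of $R$ into *blocks*.

1. Start with the partition into singletons.
2. While there are at least two blocks, let each measure $x\in\{l,u\}$ *nominate* a pair of blocks minimizing $A^{(n)}_x$, and merge one of the nominated pairs.
3. Output the tree $\mathcal T^{(n)}$ whose nodes are all the blocks that have occurred, each merged pair being the children of its union. Attach the root above $R$.

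In [3], the choice in step 2 is made by comparing estimated misclassification probabilities. We allow any rule for this choice and for breaking ties. This also covers the single-measure algorithm BT of [3].

**Theorem 1** ([3, Theorem 3]). *Let $\mathcal T$ be a canonical binary tree. With probability 1, $\mathcal T^{(n)}=\mathcal T$ for all sufficiently large $n$. In particular, $\mathsf P[\mathcal T^{(n)}\ne\mathcal T]\to0$.*

The proof uses the following comparison.

**Lemma 1.** *Let $i,j$ be distinct children of $k$ and let $I=R(i)$. For all nonempty $J\subseteq R(j)$ and $W\subseteq R\setminus R(k)$, and for both measures,*
$$A(I,J)<A(I,W).\tag{2}$$

**Proof.** Let $F$ be the event that an open path leads from $k$ to a receiver in $I$. It involves only link $i$ and the links below it. Then
$$\mathsf P[E(I)\mid E(W)]\;\le\;\alpha(k)\,\mathsf P[F]\;<\;\mathsf P[F]\;=\;\mathsf P[E(I)\mid E(J)].\tag{3}$$
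On the left, $E(I)$ requires both $F$ and an open link $k$. These two events and $E(W)$ involve disjoint sets of links, so they are independent. On the right, $E(J)$ forces the path from the source to $k$ to be open, so given $E(J)$ the events $E(I)$ and $F$ coincide. Also $F$ and $E(J)$ involve disjoint sets of links. Now (2) follows from (1). ∎

**Proof of Theorem 1.** There are finitely many strict inequalities (2). By the strong law of large numbers, with probability 1 they all hold with $A^{(n)}$ in place of $A$ once $n$ is large. Fix such an $n$. We show, by induction from the leaves upward, that for each branch node $k$ with children $i,j$ the algorithm merges $R(i)$ with $R(j)$.

Each of $R(i)$ and $R(j)$ is a block at some time, either as a singleton or by induction. Consider the first step at which one of them, say $I=R(i)$, is merged, and let $W$ be its partner. Just before this step, $R(j)$ is a block or has yet to become one, so it is a union of current blocks. Let $J$ be one of these.

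If $W$ were disjoint from $R(k)$, then by (2) both measures would strictly prefer $\{I,J\}$ to $\{I,W\}$, and neither would nominate $\{I,W\}$. Hence $W$ is one of the blocks that make up $R(j)$. It must be all of $R(j)$, since otherwise its merger with $I$ would prevent $R(j)$ from ever becoming a block. This completes the induction.

The $|R|-1$ branch nodes account for all $|R|-1$ mergers, so $\mathcal T^{(n)}=\mathcal T$. The last assertion follows by bounded convergence. ∎

The same induction, run with $A$ in place of $A^{(n)}$, proves that the deterministic algorithm is correct [3, Theorem 1].

## IV. ANALYSIS OF CLASSIFIER PERFORMANCE

This section is not needed for Theorem 1. Here $\mathcal T$ need not be binary.

**Recovery of a Single Link.** If we admit Harris's correlation inequality, (3) extends to any two disjoint nonempty subsets $I,J$ of $R(k)$, and the induction can be dropped. This shows that $R(k)$ is found even when mistakes are made inside it. Let $p_x=\min_{r\in R}\mathsf P[E_x(\{r\})]$.

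**Theorem 2.** *For every canonical tree, every link $k$ and every $n\geq1$,*
$$\mathsf P\big[R(k)\text{ is not a node of }\mathcal T^{(n)}\big]\le 3^{|R|}\sum_{x\in\{l,u\}}\exp\!\Big(-\tfrac14\,n\,p_x^3\,(1-\alpha_x(k))^2\Big).$$

The other links enter only through $|R|$ and $p_x$, so a nearly perfect link elsewhere does not spoil the bound. We make no claim that the exponent is sharp.

**Extension to General Trees.** In [3], general trees are inferred by pruning $\mathcal T^{(n)}$. For each measure, label a singleton $U$ by $\mathsf P_n[E(U)]$, a block merged from $I$ and $J$ by $A^{(n)}(I,J)$, and the root by $1$. Let $\alpha^{(n)}(U)$ be the label of $U$ divided by the label of its parent. Given thresholds $\varepsilon_l,\varepsilon_u\in(0,1)$, contract the link above $U$ if $\alpha_x^{(n)}(U)>1-\varepsilon_x$ for both measures.

**Corollary 1.** *Let $\mathcal T$ be canonical, and suppose that every link $k$ has $\alpha_x(k)<1-\varepsilon_x$ for at least one measure $x$. With probability 1, the pruned tree equals $\mathcal T$ for all sufficiently large $n$.*

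## V. CONCLUSIONS

For canonical binary trees with independent links and probes, the consistency of JBT reduces to the comparison (3). Since both measures obey it, neither will pair a complete subtree with an outsider while part of its sibling is available. The rule for choosing between the measures can therefore affect accuracy for finite $n$, but not consistency.

## APPENDIX

We use two standard inequalities.

* *Harris* [5]: if two events are increasing functions of finitely many independent Bernoulli variables, the probability of their intersection is at least the product of their probabilities.
* *Hoeffding* [8]: the mean of $N$ independent, identically distributed Bernoulli variables exceeds its expectation by $\delta>0$ or more with probability at most $e^{-2N\delta^2}$. The same holds for falling short by $\delta$ or more.

For nonempty $I\subseteq R(k)$, let $F_I$ be the event that an open path, possibly of length zero, leads from $k$ to a receiver in $I$.

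**Proof of Theorem 2.** Put $C=R(k)$. We may assume $C\neq R$, since $R$ is always a node of $\mathcal T^{(n)}$. Fix a measure. For nonempty $I\subseteq C$, $J\subseteq C\setminus I$ and $W\subseteq R\setminus C$,
$$\mathsf P[E(I)\mid E(W)]\le\alpha(k)\mathsf P[F_I],\qquad \mathsf P[E(I)\mid E(J)]=\mathsf P[F_I\mid E(J)]\ge\mathsf P[F_I].$$
The first inequality and the equality hold as in Lemma 1, and the last step is Harris's inequality. Let $\theta_I=(1+\alpha(k))\mathsf P[F_I]/2$. Since $\mathsf P[F_I]\ge p$, the two conditional probabilities lie on opposite sides of $\theta_I$, each at distance at least $\delta=p(1-\alpha(k))/2$.

For $Q$ a set of either type $J$ or $W$, call $(I,Q)$ *good* if $\mathsf P_n[E(I)\mid E(Q)]$ is defined and lies strictly on the same side of $\theta_I$ as the true value. Let $N$ be the number of probes for which $E(Q)$ occurs. Given $N$, Hoeffding's inequality bounds the probability that $(I,Q)$ is not good by $e^{-2N\delta^2}$; this is trivial for $N=0$. As $N$ is binomial with success probability at least $p$,
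$$\mathsf E\,e^{-2N\delta^2}\le\big(1-p(1-e^{-2\delta^2})\big)^n\le e^{-np\delta^2},$$
where we used $1-e^{-t}\ge t/2$ for $0\le t\le1$. There are at most $3^{|R|}$ pairs for each measure. It therefore suffices to show that $C$ becomes a block when all pairs are good for both measures.

In that case $\mathsf P_n[E(I)\mid E(J)]>\mathsf P_n[E(I)\mid E(W)]$, and so $A^{(n)}(I,J)<A^{(n)}(I,W)$, for all $I,J,W$ as above. Consider the first merger that creates a block meeting both $C$ and its complement. Before it, every block lies inside $C$ or outside $C$, so it joins some $I\subseteq C$ to some $W\subseteq R\setminus C$. If $I\ne C$, there is another block $J\subseteq C$, and neither measure nominates $\{I,W\}$. Hence $I=C$. ∎

**Proof of Corollary 1.** By Theorem 2 and the Borel–Cantelli lemma, almost surely every $R(k)$ is a node of $\mathcal T^{(n)}$ for all large $n$. For a block $U$, let $k(U)$ be the lowest node of $\mathcal T$ with $U\subseteq R(k(U))$. Let $a(k)$ be the probability that the path from the source to $k$ is open.

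Suppose $U$ is merged from $I$ and $J$, and put $k=k(U)$. For each child $c$ of $k$, the block $R(c)$ is nested with $I$ or disjoint from it. It cannot properly contain $I$, for then it would contain $U$. The same holds for $J$. So $I$ and $J$ are unions of sets $R(c)$ over disjoint collections of children, and independence gives
$$A(I,J)=\frac{a(k)\mathsf P[F_I]\cdot a(k)\mathsf P[F_J]}{a(k)\mathsf P[F_I]\,\mathsf P[F_J]}=a(k).$$
For a singleton, $\mathsf P[E(U)]=a(k(U))$. There are finitely many possible sets, so by the strong law every label is $a(k(U))+o(1)$, uniformly in $U$.

The parent $U'$ of a block $U\ne R$ is the smallest block properly containing it. If $U=R(k)$, then $k(U')=f(k)$, so $\alpha^{(n)}(U)=\alpha(k)+o(1)$. This conclusion also holds for $U=R$, whose parent has label $1$. If $U$ is not a node of $\mathcal T$, then $k(U')=k(U)$, so $\alpha^{(n)}(U)=1+o(1)$. For large $n$, pruning therefore removes exactly the blocks that are not nodes of $\mathcal T$. ∎
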